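# Two Projected Variables Make Size Bounds Under Acyclic Constraints Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic bound gives the worst-case exponent of the output size of a conjunctive query (CQ), and the polymatroid bound is its linear programming relaxation. Under acyclic functional dependencies they agree for queries without projections, but Mengel and Romashchenko found a query with four projected variables on which they differ. We show that two projected variables already make acyclic functional dependencies as hard as arbitrary constraints. Every self-join-free CQ with arbitrary degree constraints can be transformed in polynomial time into a CQ with cardinality constraints, acyclic functional dependencies and two projected variables, so that the exponents of both bounds shift by exactly the same known constant. Tightness of the polymatroid bound is undecidable for such queries, even if all relations have the same size bound. The number two is optimal: for acyclic degree constraints with at most one projected variable in each body, the two exponents agree and can be computed in polynomial time.

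## 1 Introduction

How many answers can a conjunctive query have, given statistics on its input? If only the sizes of the relations are known, the AGM bound settles this with a small linear program [4]. With functional dependencies (FDs) or degree constraints, there are two competing bounds [2, 8]. The *entropic bound* optimizes over entropy functions and is asymptotically tight [7, 17]. The *polymatroid bound* optimizes over all polymatroids. It is computable and governs the running time of the PANDA algorithm, but it can be too large by a polynomial factor [2].

This has led to a search for classes of constraints on which the bounds agree. The main examples are simple constraints, whose bodies have at most one variable [1, 8, 10], and acyclic constraints on queries without projections [16]. Mengel and Romashchenko [15] studied acyclic FDs in the presence of projections. They proved tightness when the output variables form a prefix of a topological order. They also untangled the cyclic Zhang–Yeung query of [2] into a query with acyclic FDs and four projected variables on which the bounds differ.

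One counterexample does not tell us how much acyclicity still helps. The tight queries might be recognizable, finitely many additional inequalities might repair the bound, or the problem might be easy for a small number of projected variables. We rule out all three possibilities.

Our main result is an exact reduction (Theorem 4). It turns any self-join-free query with arbitrary degree constraints into a query with cardinality constraints, acyclic FDs and *two* projected variables. Only one of the new FDs has both projected variables in its body. The entropic and the polymatroid exponent change by the same additive constant, which the reduction computes. More generally, these queries express the maximum of a minimum of affine functions over normalized entropy functions or polymatroids (Theorem 5). Using a theorem of Yashfe [18], we deduce that tightness is undecidable for them (Theorem 10).

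The reduction rests on the following idea. A size bound rewards only the joint entropy of the output variables, so it seems unable to reward the entropies of many overlapping sets separately. We give each such set its own block of output variables. The blocks are independent, so every block counts in the output size. After conditioning on the first projected variable, however, they all describe one common object, which is the function we want to optimize. The second projected variable breaks the remaining cycles. It is a copy of an output variable, in the spirit of the untangling in [15].

We also show that the reduction is optimal (Theorem 12). If the constraints are acyclic and no body contains two projected variables, the exponents agree and are given by a linear program of polynomial size. The condition is only needed for constraints from which an output variable can be reached, so it covers the prefix case of [15].

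The closest earlier reduction is due to Im, Moseley, Ngo and Pruhs [10]. It preserves the polymatroid bound and produces a union of acyclic constraints and simple FDs, which as a whole may be cyclic. Chan and Grant [5] encoded entropy functions into network coding problems, a result similar in spirit to Theorem 5. Further gaps between entropic and polymatroid bounds were recently found for disjunctive rules [11] and for output-sensitive bounds on queries with acyclic hypergraphs [21]. These concern settings different from acyclic dependencies.

## 2 Preliminaries

#### Conjunctive Queries

We consider self-join-free queries $Q(\mathcal X) :\!- R_1(\mathcal X_1),\dots,R_\ell(\mathcal X_\ell)$ with variable set $\mathcal Y=\bigcup_i\mathcal X_i$. The variables in $\mathcal X$ are the *output variables*, and the others are *projected*.

A *degree constraint* is a triple $(\mathcal U,\mathcal V,c)$. Its *body* $\mathcal U$ and its *head* $\mathcal V$ are disjoint sets of variables of a designated atom, and its *exponent* $c\ge0$ is rational. A database satisfies it *at scale $N$* if, in the designated relation, each value of $\mathcal U$ occurs with at most $N^c$ values of $\mathcal V$. The triple $(\emptyset,\mathcal X_i,c)$ is a *cardinality constraint*, and $(\mathcal U,\mathcal V,0)$ is the FD $\mathcal U\to\mathcal V$.

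An *instance* is a query together with a finite set of degree constraints that includes a cardinality constraint for every atom. In an *FD instance*, all other constraints are FDs. The *dependency graph* has an edge from each body variable to each head variable of every constraint. The instance is *acyclic* if this graph is.

#### Polymatroids and Entropy

A *polymatroid* on a finite set $\mathcal E$ is a monotone submodular function $h:2^{\mathcal E}\to\mathbb R$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put $h(\mathcal V\mid\mathcal U)=h(\mathcal U\mathcal V)-h(\mathcal U)$ and $x^+=\max(x,0)$. Logarithms are binary.

Let $\Gamma$ be the class of polymatroids, $\Gamma^*$ the class of entropy functions of finitely valued random variables, and $\overline{\Gamma^*}\subseteq\Gamma$ its closure. **Throughout, $K$ denotes either $\Gamma$ or $\overline{\Gamma^*}$.** On a fixed ground set, $K$ is a closed convex cone [19]. The following operations preserve membership in $K$:

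- deleting or duplicating an element;
- adding an element that stands for a set of existing elements;
- adding an independent element of any nonnegative value;
- passing from $h$ to $h(\cdot\mid\mathcal U)$.

For the last operation, note that a conditional entropy function is an average of entropy functions.

We approximate members of $\overline{\Gamma^*}$ by *type classes* [6]. Take a multiset of $m$ tuples over $\mathcal E$ and write it as the rows of a table, in every possible order. Regard each table as one tuple over $\mathcal E$ whose values are its columns. These tuples form a relation $T$, whose projections we denote by $T[\mathcal S]$.

Row permutations act transitively on $T$ and commute with projections. Hence the uniform distribution on $T$ has entropy function $h_T(\mathcal S)=\log|T[\mathcal S]|$, and each value of $\mathcal U$ occurs with exactly $2^{h_T(\mathcal V\mid\mathcal U)}$ values of $\mathcal V$. By Stirling's formula and rational approximation of probabilities, for every $g\in\overline{\Gamma^*}$ there are type classes $T=T_\lambda$ with

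$$h_T=\lambda g+o(\lambda)\qquad(\lambda\to\infty).\tag{1}$$

We also use the principal extension of a polymatroid.

**Lemma 1** (see [12, 14]). *Let $g\in K$ have ground set $\mathcal E$, let $\mathcal L\subseteq\mathcal E$, and let $t\ge0$. Setting $g(\mathcal SW)=\min\{g(\mathcal S)+t,\ g(\mathcal S\mathcal L)\}$ for $\mathcal S\subseteq\mathcal E$ extends $g$ by a new element $W$ within $K$. The extension satisfies*

$$g(W)\le t,\qquad g(W\mid\mathcal L)=0,\qquad g(\mathcal L\mid\mathcal SW)=\big(g(\mathcal L\mid\mathcal S)-t\big)^+.$$

*Proof.* The displayed properties follow from the definition, and the case $K=\Gamma$ is classical. We recall the argument for $\overline{\Gamma^*}$. Take $T$ as in (1), and let $W$ be the image of the $\mathcal L$-value under a uniformly random map to a set of size $k=\lceil2^{t\lambda}\rceil$.

Given a value of $\mathcal S$, the value of $\mathcal L$ is uniform on $d=2^{h_T(\mathcal L\mid\mathcal S)}$ possibilities. So $H(W\mid\mathcal S)\le\log\min(d,k)$ for every map. The expected conditional collision probability of $W$ is at most $1/d+1/k$. By Jensen's inequality, $H(W\mid\mathcal S)$ falls short of its upper bound by at most one bit in expectation. Some map therefore loses at most $2^{|\mathcal E|}$ bits in total over all $\mathcal S$. Divide by $\lambda$ and pass to the limit. ∎

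#### Size Bounds for Query Results

For an instance $I$, define

$$b_K(I)=\max\{h(\mathcal X): h\in K,\ h(\mathcal V\mid\mathcal U)\le c\text{ for every constraint }(\mathcal U,\mathcal V,c)\}.$$

The maximum exists because the cardinality constraints bound $h$. We call $\mathrm{poly}(I)=b_\Gamma(I)$ the *polymatroid exponent* and $\mathrm{ent}(I)=b_{\overline{\Gamma^*}}(I)$ the *entropic exponent*. The polymatroid bound is *tight* on $I$ if they are equal. Multiplying all exponents of $I$ by a positive number multiplies $b_K(I)$ by that number.

The next statement is the asymptotic tightness of the entropic bound [2, 7, 17]. We include a proof because we combine projections with the closure of $\Gamma^*$.

**Proposition 2.** *The maximum of $|Q(D)|$ over the databases $D$ that satisfy $I$ at scale $N$ is $N^{\mathrm{ent}(I)-o(1)}$.*

*Proof.* Given $D$ with a nonempty result, choose one satisfying assignment for each answer. The uniform distribution on these assignments has an entropy function $h$ with $h(\mathcal X)=\log|Q(D)|$, and $h/\log N$ is feasible. This proves the upper bound.

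Conversely, take an optimal $g$ and a type class $T$ as in (1) with $\lambda=\log N$. For a constraint $(\mathcal U,\mathcal V,c)$, each value of $\mathcal U$ occurs with $d\le N^{c+o(1)}$ values of $\mathcal V$. Keep a uniformly random subset of $\min(d,\lfloor N^c\rfloor)$ of them, independently for all constraints. Every tuple of $T$ survives with probability $N^{-o(1)}$, so for some choice $N^{g(\mathcal X)-o(1)}$ values of $\mathcal X$ survive. The projections of the surviving tuples to the atoms form the required database. ∎

The proof also shows that the entropic bound of [15], taken at scale $N$ and divided by $\log N$, tends to $\mathrm{ent}(I)$.

Finally, violating a constraint gains no more than the amount of the violation.

**Lemma 3.** *For every instance $I$ and every $g\in K$ on its variables,*

$$g(\mathcal X)\le b_K(I)+\sum_{(\mathcal U,\mathcal V,c)}\big(g(\mathcal V\mid\mathcal U)-c\big)^+.$$

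*Proof.* Suppose that a constraint is violated by $t>0$. Add an element $W$ by Lemma 1 with $\mathcal L=\mathcal V$, condition on $W$, and delete it. The constraint now holds. No conditional value has increased, and the value of $\mathcal X$ has dropped by at most $g(W)\le t$. Repairing the constraints one at a time gives a feasible function. ∎

## 3 Simulating Arbitrary Constraints

Let $\mathsf A_2$ be the class of acyclic FD instances that have exactly two projected variables and exactly one FD whose body contains both. This section proves our main result.

**Theorem 4.** *Given any instance $I$, one can compute in polynomial time an instance $I'\in\mathsf A_2$ and a rational number $C$ such that*

$$\mathrm{ent}(I')=C+\mathrm{ent}(I)\qquad\text{and}\qquad\mathrm{poly}(I')=C+\mathrm{poly}(I).$$

We derive it from a more general statement. A *form* on a finite set $\mathcal G$ is an expression $\ell(g)$ consisting of a rational constant and a list of *terms* $+g(\mathcal S)$ or $-g(\mathcal S)$ with $\emptyset\ne\mathcal S\subseteq\mathcal G$. Terms may be repeated, so integer coefficients are written in unary. For a nonempty list $L=(\ell_1,\dots,\ell_p)$ of forms, put

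$$\mathrm{opt}_K(L)=\max\Big\{\min_{t\in[p]}\ell_t(g):\ g\in K,\ g(\mathcal G)\le1\Big\}.$$

**Theorem 5.** *Given $L$, one can compute in polynomial time an instance $I_L\in\mathsf A_2$ and a rational number $C$ such that $b_K(I_L)=C+\mathrm{opt}_K(L)$ for both choices of $K$.*

**Example 6.** The Zhang–Yeung inequality [20] says that the form

$$2g(1)+2g(2)+g(3)+g(34)+4g(123)+g(124)-3g(12)-3g(13)-3g(23)-g(14)-g(24)$$

is nonpositive on $\overline{\Gamma^*}$. Consider the polymatroid with value $1/2$ on singletons, $3/4$ on pairs other than $34$, and $1$ on all other nonempty sets. On it the form has value $1/4$. So Theorem 5 gives an instance in $\mathsf A_2$ with entropic exponent $C$ and polymatroid exponent at least $C+1/4$.

Section 3.1 provides the operation behind the first projected variable, and Section 3.2 defines the query. Sections 3.3 and 3.4 determine its bound, which proves Theorem 5. Section 3.5 deduces Theorem 4.

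### 3.1 Making blocks of variables independent

The following lemma moves all dependence between given blocks into a single new element. For matroids, it is a form of the factorization of a quotient into an extension and a contraction [9]. The entropic case uses Ahlswede's method of covering by random permutations [3].

**Lemma 7.** *Let $g\in K$ have ground set $\mathcal E$, partitioned into blocks $\mathcal E_i$. Put $f(\mathcal S)=\sum_i g(\mathcal S\cap\mathcal E_i)$ and $a=f(\mathcal E)-g(\mathcal E)$. For a new element $A$, the function*

$$h(\mathcal S)=f(\mathcal S),\qquad h(\mathcal SA)=a+g(\mathcal S)\qquad(\mathcal S\subseteq\mathcal E)$$

*belongs to $K$. In particular, $h(A)=a$ and $h(\cdot\mid A)=g$.*

*Proof.* First let $K=\Gamma$. For $V\in\mathcal E_i$ we have $f(V\mid\mathcal S)=g(V\mid\mathcal S\cap\mathcal E_i)\ge g(V\mid\mathcal S)$, so $f-g$ is monotone. Thus $h(A\mid\mathcal S)=a+g(\mathcal S)-f(\mathcal S)$ is nonincreasing in $\mathcal S$. It vanishes at $\mathcal S=\mathcal E$, so it is nonnegative. These are the elementary monotonicity and submodularity conditions in which $A$ is an added element. All other elementary conditions hold because $f$ and $g$ are polymatroids.

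Now let $K=\overline{\Gamma^*}$ and take $T$ as in (1). Let $\Omega=\prod_iT[\mathcal E_i]$, so that $T\subseteq\Omega$. The uniform distribution on $\Omega$ has entropy function $\lambda f+o(\lambda)$. The density $\rho=|T|/|\Omega|$ satisfies $\log(1/\rho)=\lambda a+o(\lambda)$.

Permuting the rows separately in each block gives a transitive group action on $\Omega$. A random translate of $T$ under this action contains a given point with probability $\rho$. For $k=\lfloor\rho^{-1}\ln|\Omega|\rfloor+1$ we have $|\Omega|(1-\rho)^k<1$, so some $k$ translates cover $\Omega$. Draw a uniform point of $\Omega$, and let $A$ be the index of the first of these translates that contains it.

A translate differs from $T$ only by a renaming of the values of each variable. It therefore has the same projection sizes and degrees as $T$. For every $\mathcal S\subseteq\mathcal E$ this gives

$$H(\mathcal SA)\le\log k+h_T(\mathcal S)$$

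and

$$H(\mathcal SA)=\log|\Omega|-H(\mathcal E\mid\mathcal SA)\ge\log|\Omega|-h_T(\mathcal E\mid\mathcal S)=\log(1/\rho)+h_T(\mathcal S).$$

Since $\log k=\log(1/\rho)+O(\log\lambda)$, both bounds equal $\lambda(a+g(\mathcal S))+o(\lambda)$. Dividing by $\lambda$ shows that $h\in\overline{\Gamma^*}$. ∎

### 3.2 Constructing the query

Number the occurrences of terms in $L$ from $1$ to $q$. Let $\mathcal S_j$ be the set in term $j$, and let $J_t\subseteq[q]$ contain the terms of $\ell_t$. Define the *cost* of term $j$ by

$$e_j(g)=\begin{cases}g(\mathcal S_j)&\text{if the term is negative,}\\ 1-g(\mathcal S_j)&\text{if the term is positive.}\end{cases}$$

Costs lie in $[0,1]$ when $g(\mathcal G)\le1$. For suitable rational numbers $\beta_t$ we have

$$\ell_t(g)=\beta_t-\sum_{j\in J_t}e_j(g).\tag{2}$$

Let $M=2q+1$, and fix a rational number $s$ with $s+\beta_t\ge q$ for all $t$.

**Variables.** The projected variables are $A$ and $B$. For $j\in[q]$, let $\mathcal W_j=\{W_{j,1},\dots,W_{j,M}\}$ be new variables. With further new variables $B',P_0,\dots,P_q$, we form the $q+2$ blocks

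$$\{B'\},\qquad\mathcal E_0=\mathcal G\cup\{P_0\},\qquad\mathcal E_j=\mathcal W_j\cup\{P_j\}\quad(j\in[q]).$$

Let $\mathcal E$ be their union. The output variables are those in $\mathcal E$ and one more variable $Z$.

**Atoms.** There is one atom for each set below, with the indicated cardinality constraint:

$$h(A)\le q+1,\qquad h(BB')\le1,\qquad h(\mathcal E_j)\le1\ \ (0\le j\le q),\qquad h(AB\mathcal E)\le q+2,\tag{3}$$

$$h\big(\{Z\}\cup\{W_{j,r}:j\in J_t\}\big)\le\frac{s+\beta_t}{M}\qquad(t\in[p],\ r\in[M]).\tag{4}$$

**Dependencies.** The atom on $AB\mathcal E$ carries the following FDs:

$$AB\to\mathcal E,\tag{5}$$

$$A\,\mathcal W_j\to\mathcal S_j\quad\text{for every negative term }j,\tag{6}$$

$$A\,\mathcal W_j\,\mathcal S_j\to B'\quad\text{for every positive term }j.\tag{7}$$

Call this instance $I_0$. We obtain a topological order by listing $A$ and $B$, then all $\mathcal W_j$, then $\mathcal G$, and then the remaining variables. Only (5) has both projected variables in its body, so $I_0\in\mathsf A_2$.

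In the intended solution, $g$ appears on $\mathcal G$ after conditioning on $A$. The set $\mathcal W_j$ has entropy $e_j(g)$, and $P_j$ fills up its block. The variable $Z$ takes whatever room the costs leave in (4). Each cost is split into $M$ parts so that leaving the blocks unfilled never pays off.

**Proposition 8.** $\displaystyle b_K(I_0)=q+2+\frac{s+\mathrm{opt}_K(L)}{M}$.

Theorem 5 follows by multiplying all exponents of $I_0$ by $M$ and setting $C=M(q+2)+s$. The next two subsections prove the proposition.

### 3.3 The Lower Bound

Let $g\in K$ attain $\mathrm{opt}_K(L)$. We first extend $g$ to $\mathcal E$ within $K$.

Add an independent element of value $1-g(\mathcal G)$, let $B'$ stand for this element together with $\mathcal G$, and delete the auxiliary element. Then $g(B')=g(\mathcal GB')=1$. Let $P_0,\dots,P_q$ be duplicates of $B'$.

For each term $j$, add $W_{j,1},\dots,W_{j,M}$ by $M$ applications of Lemma 1 with $t=e_j(g)/M$. We use $\mathcal L=\mathcal S_j$ for a negative term and $\mathcal L=\{B'\}$ for a positive term. Then $g(W_{j,r})\le e_j(g)/M$. Iterating the last identity of Lemma 1 gives

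$$\begin{aligned}g(\mathcal S_j\mid\mathcal W_j)&=\big(g(\mathcal S_j)-e_j(g)\big)^+=0&&\text{for negative }j,\\ g(B'\mid\mathcal S_j\mathcal W_j)&=\big(1-g(\mathcal S_j)-e_j(g)\big)^+=0&&\text{for positive }j.\end{aligned}\tag{8}$$

Every element is determined by $B'$, and every block contains $B'$ or a duplicate of it. So $g$ has value $1$ on every block and on $\mathcal E$.

Apply Lemma 7 to the $q+2$ blocks. This yields $h\in K$ with

$$h(A)=q+1,\qquad h(\mathcal E)=h(A\mathcal E)=q+2,\qquad h(\cdot\mid A)=g.$$

Moreover, $h$ agrees with $g$ inside each block. Add $B$ as a duplicate of $B'$, and add $Z$ as an independent element of value $z=(s+\mathrm{opt}_K(L))/M$. This value is nonnegative by (2) and the choice of $s$.

The constraints (3) hold with equality. The FD (5) holds because $h(\mathcal E\mid AB)=g(\mathcal E\mid B')=0$, and (6) and (7) hold by (8). By (2), the left-hand side of (4) is at most

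$$z+\sum_{j\in J_t}\frac{e_j(g)}M\ \le\ \frac1M\Big(s+\ell_t(g)+\sum_{j\in J_t}e_j(g)\Big)=\frac{s+\beta_t}M.$$

Thus $h$ is feasible, and $h(\mathcal EZ)=q+2+z$ as required.

### 3.4 The Upper Bound

Let $h\in K$ be any feasible function. Put

$$\delta=q+2-h(\mathcal E),\qquad g(\mathcal S)=h(\mathcal S\mid A)\quad(\mathcal S\subseteq\mathcal G).$$

Then $\delta\ge0$ and $g\in K$. By (5) and (3) we have $g(\mathcal G)\le h(B)\le1$, so $g$ is admissible in the definition of $\mathrm{opt}_K(L)$.

*Claim 1: $h(B'\mid A)\ge1-2\delta$.*

Each of the $q+1$ blocks other than $\{B'\}$ has value at most $1$, so $h(B')\ge1-\delta$. Since $h(BB')\le1$, it follows that $h(B\mid B')\le\delta$. By (5),

$$q+2-\delta=h(\mathcal E)\le h(AB)\le h(A)+h(B'\mid A)+h(B\mid B')\le q+1+h(B'\mid A)+\delta.$$

*Claim 2: $h(\mathcal W_j)\ge e_j(g)-2\delta$ for every term $j$.*

For a negative term, (6) gives $h(\mathcal W_j)\ge h(\mathcal W_j\mid A)\ge g(\mathcal S_j)$. For a positive term, Claim 1 and (7) give

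$$1-2\delta\le h(B'\mid A)\le h(\mathcal W_j\mathcal S_j\mid A)\le h(\mathcal W_j)+g(\mathcal S_j).$$

Now fix $t\in[p]$ and let $\mathcal W=\bigcup_{j\in J_t}\mathcal W_j$.

*Claim 3: $h(\mathcal W)\ge\sum_{j\in J_t}e_j(g)-M\delta$.*

For $j\in J_t$ we have $h(\mathcal E_j\mid\mathcal W)\le h(\mathcal E_j\mid\mathcal W_j)\le1-h(\mathcal W_j)$. Every other block has value at most $1$. Summing over the blocks gives

$$q+2-\delta=h(\mathcal E)\le h(\mathcal W)+q+2-\sum_{j\in J_t}h(\mathcal W_j).$$

The claim now follows from Claim 2 and $2|J_t|+1\le M$.

It remains to bound the contribution of $Z$. For every $r\in[M]$, constraint (4) implies

$$h(Z\mid\mathcal E)\le\frac{s+\beta_t}M-h\big(\{W_{j,r}:j\in J_t\}\big).$$

We sum over $r$ and use subadditivity, Claim 3 and (2):

$$M\,h(Z\mid\mathcal E)\le s+\beta_t-h(\mathcal W)\le s+\ell_t(g)+M\delta.$$

Consequently,

$$h(\mathcal EZ)=q+2-\delta+h(Z\mid\mathcal E)\le q+2+\frac{s+\ell_t(g)}M.$$

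This holds for every $t$, and $\min_t\ell_t(g)\le\mathrm{opt}_K(L)$. This proves Proposition 8 and Theorem 5. ∎

### 3.5 From forms to degree constraints

*Proof of Theorem 4.* Let $I$ have variables $\mathcal Y$, output variables $\mathcal X$ and constraints $(\mathcal U_i,\mathcal V_i,c_i)$ for $i\in[d]$. Let $\kappa$ be one plus the sum of the exponents of its cardinality constraints. Every feasible $h$ satisfies $h(\mathcal Y)\le\kappa$.

On $\mathcal G=\mathcal Y$, let $L$ consist of the following forms, where terms $g(\emptyset)$ are omitted:

$$\ell_0(g)=g(\mathcal X),\qquad\ell_i(g)=g(\mathcal X)-d\big(g(\mathcal U_i\mathcal V_i)-g(\mathcal U_i)-c_i/\kappa\big)\quad(i\in[d]).$$

They have $O(d^2)$ terms in total. For $g\in K$ and $h=\kappa g$, Lemma 3 gives

$$\kappa\min_{0\le i\le d}\ell_i(g)=h(\mathcal X)-d\max_{i\in[d]}\big(h(\mathcal V_i\mid\mathcal U_i)-c_i\big)^+\le b_K(I).$$

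If $h$ is optimal for $I$, then equality holds and $g(\mathcal Y)\le1$. Hence $\kappa\cdot\mathrm{opt}_K(L)=b_K(I)$. Apply Theorem 5 and multiply all exponents by $\kappa$. ∎

In particular, an algorithm that approximates the entropic exponent on $\mathsf A_2$ within a given additive error would do so for all instances. Likewise, a polynomial-time algorithm for the polymatroid exponent on $\mathsf A_2$ would give one for all instances.

## 4 Undecidability of Tightness

Our construction uses relations of different sizes. We first show that this can be avoided.

**Lemma 9.** *Given $I\in\mathsf A_2$, one can compute $I'\in\mathsf A_2$ and rational numbers $\alpha>0$ and $\gamma$ such that every cardinality constraint of $I'$ has exponent $1$ and $b_K(I')=\alpha\,b_K(I)+\gamma$ for both choices of $K$.*

*Proof.* After scaling, each atom $R_i(\mathcal X_i)$ has an integer exponent $c_i$. Choose an integer $k$ larger than all $c_i$. For each $i$, introduce a grid $\mathcal F_i$ of new output variables with $k$ rows and $k-c_i$ columns. Replace $R_i$ by $k$ atoms, each containing $\mathcal X_i$ and one row of the grid, and assign the FDs of $R_i$ to one of them. Add one atom for each column. Give every atom the exponent $k$.

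Let $\mathcal F=\bigcup_i\mathcal F_i$. We claim that the new bound is $b_K(I)+|\mathcal F|$. This value is attained by adding the new variables to an optimal function as independent elements of value $1$.

Conversely, let $h$ be feasible and put $\delta_i=|\mathcal F_i|-h(\mathcal F_i)$. The column atoms give $\delta_i\ge0$. By subadditivity, some row of $\mathcal F_i$ has value at least $k-c_i-\delta_i/k$. The atom containing this row gives $h(\mathcal X_i\mid\mathcal F)\le c_i+\delta_i/k$. The function $h(\cdot\mid\mathcal F)$ still satisfies all FDs, so Lemma 3 yields

$$h(\mathcal X\mathcal F)=h(\mathcal F)+h(\mathcal X\mid\mathcal F)\le|\mathcal F|-\sum_i\delta_i+b_K(I)+\sum_i\delta_i/k\le|\mathcal F|+b_K(I).$$

Finally, divide all exponents by $k$. ∎

**Theorem 10.** *It is undecidable whether $\mathrm{ent}(I)=\mathrm{poly}(I)$ for a given $I\in\mathsf A_2$, even if all cardinality constraints have exponent $1$. The same holds for deciding whether $\mathrm{ent}(I)$ is at least a given rational number.*

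*Proof.* Yashfe [18, Theorem 1] proved that no algorithm decides whether a given integer-valued set function $v$ on a finite set $\mathcal G$ belongs to $\overline{\Gamma^*}$. Being a polymatroid is necessary and decidable, so we may assume $v\in\Gamma$. After division by a positive integer, we may also assume $v(\mathcal G)\le1$.

Let $L_v$ consist of the forms $g(\mathcal S)-v(\mathcal S)$ and $v(\mathcal S)-g(\mathcal S)$ for all nonempty $\mathcal S\subseteq\mathcal G$. Theorem 5 gives an instance $I_v$ with

$$b_K(I_v)=C-\min\{\|g-v\|_\infty:\ g\in K,\ g(\mathcal G)\le1\}.\tag{9}$$

Thus $\mathrm{poly}(I_v)=C$. Moreover, $\mathrm{ent}(I_v)\le C$, with equality exactly when $v\in\overline{\Gamma^*}$. Lemma 9 makes all exponents equal to $1$. ∎

For a fixed query with fixed FDs, linear programming duality expresses the polymatroid bound as the minimum of finitely many products $\prod_iN_i^{w_i}$ of the size bounds. No such formula exists for the entropic bound.

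**Corollary 11.** *There is a fixed query with fixed acyclic FDs and two projected variables whose entropic exponent is not the minimum of finitely many affine functions of the cardinality exponents.*

*Proof.* Take $|\mathcal G|=4$ and let $v$ range over the rational points of $[0,1]^{15}$. Equation (9) holds for all these $v$. All $\beta_t$ lie in $[0,1]$, so we can use $s=q$ throughout. Then the query, the FDs and $C$ do not depend on $v$, and the exponents are affine in $v$.

If a finite formula existed, (9) and continuity would make $\{g\in\overline{\Gamma^*}:g(\mathcal G)\le1\}$ a polytope. This contradicts the theorem of Matúš [13] that $\overline{\Gamma^*}$ on four elements is not a polyhedral cone. ∎

Theorem 5 also shows that a homogeneous inequality $\ell\le0$ holds for all entropy functions exactly when $\mathrm{ent}(I_{(\ell)})\le C$. So the undecidability of linear information inequalities, established in the recent preprint [22], transfers to verifying upper bounds on the entropic exponent in $\mathsf A_2$.

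## 5 A Matching Tight Case

We now show that the FD (5), with its two projected body variables, is indispensable. Call a variable *live* if the dependency graph has a path, possibly of length zero, from it to an output variable. Call a constraint *live* if its head contains a live variable.

**Theorem 12.** *Let $I$ be an acyclic instance in which every live constraint has at most one projected variable in its body. Then $\mathrm{ent}(I)=\mathrm{poly}(I)$, and this value can be computed in polynomial time.*

*If $I$ is moreover an FD instance with $n$ output variables, then for every $N\ge1$ some database satisfying $I$ at scale $N$ has at least $2^{-n}N^{\mathrm{poly}(I)}$ answers.*

The hypothesis holds for every acyclic instance with at most one projected variable. It also holds in the prefix case of [15], where no projected variable is live. The proof combines the chain rule argument for acyclic constraints [16] with the normalization by maxima used for simple constraints [1].

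*Proof.* Predecessors of live variables are live, so we can fix a topological order that lists the live variables first. Let $X_1,\dots,X_n$ be the output variables in this order.

Introduce unknowns $x_j(V)\ge0$ for $j\in[n]$ and $V\in\mathcal Y$. Call $V$ *eligible for $j$* if $V=X_j$, or if $V$ is projected and precedes $X_j$. We require $x_j(V)=0$ unless $V$ is eligible for $j$. Write $x_j(\mathcal S)=\max_{V\in\mathcal S}x_j(V)$, with $x_j(\emptyset)=0$. Consider the program

$$\text{maximize }\sum_jx_j(X_j)\quad\text{subject to}\quad\sum_j\big(x_j(\mathcal V)-x_j(\mathcal U\setminus\mathcal X)\big)^+\le c\ \text{ for all live }(\mathcal U,\mathcal V,c).\tag{10}$$

By the hypothesis, $x_j(\mathcal U\setminus\mathcal X)$ is zero or a single unknown. Each summand in a constraint is therefore a maximum of linear functions. With one auxiliary unknown per summand, (10) becomes a linear program of polynomial size. Let $\tau$ be its value.

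*Claim 1: $\tau\le\mathrm{ent}(I)$.*

Let $x$ be feasible and put $h_x(\mathcal S)=\sum_jx_j(\mathcal S)$. Take $n$ independent, uniformly random and sufficiently long bit strings. Let the variable $V$ consist of the first $\lfloor\lambda x_j(V)\rfloor$ bits of string $j$, for every $j$. The entropy of a set $\mathcal S$ is then $\sum_j\lfloor\lambda x_j(\mathcal S)\rfloor$, so $h_x\in\overline{\Gamma^*}$.

For a live constraint, (10) gives

$$h_x(\mathcal V\mid\mathcal U)=\sum_j\big(x_j(\mathcal V)-x_j(\mathcal U)\big)^+\le c.$$

For any other constraint, the variables of $\mathcal V$ come after all output variables, so $h_x(\mathcal V)=0$. Hence $h_x$ is feasible for $I$, and $h_x(\mathcal X)=\sum_jx_j(X_j)$.

*Claim 2: $\mathrm{poly}(I)\le\tau$.*

Let $h$ be a feasible polymatroid. With $\mathcal X_{<j}=\{X_1,\dots,X_{j-1}\}$, define

$$\mu_j(\mathcal S)=h(X_j\mid\mathcal X_{<j})-h(X_j\mid\mathcal S\mathcal X_{<j}).$$

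This function is nonnegative and monotone in $\mathcal S$. Set $x_j(V)=\mu_j(V)$ if $V$ is eligible for $j$, and $x_j(V)=0$ otherwise. By the chain rule, the objective value is $h(\mathcal X)$.

Consider a live constraint $(\mathcal U,\mathcal V,c)$ and an index $j$ with $x_j(\mathcal V)>0$. Some variable of $\mathcal V$ is eligible for $j$, so all of $\mathcal U$ precedes $X_j$. The output variables of $\mathcal U$ thus lie in $\mathcal X_{<j}$, and its projected variable, if there is one, is eligible for $j$. Hence $x_j(\mathcal U\setminus\mathcal X)=\mu_j(\mathcal U)$. Since $x_j(\mathcal V)\le\mu_j(\mathcal U\mathcal V)$, we obtain

$$\big(x_j(\mathcal V)-x_j(\mathcal U\setminus\mathcal X)\big)^+\le\mu_j(\mathcal U\mathcal V)-\mu_j(\mathcal U)=h(\mathcal V\mid\mathcal U\mathcal X_{<j})-h(\mathcal V\mid\mathcal U\mathcal X_{<j+1}).$$

This also holds when $x_j(\mathcal V)=0$, because the left-hand side is then zero. The sum over $j$ telescopes to at most $h(\mathcal V\mid\mathcal U)\le c$. So $x$ is feasible for (10).

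The two claims and $\mathrm{ent}(I)\le\mathrm{poly}(I)$ prove the first assertion. For the second, use the bit strings of Claim 1 with an optimal $x$ and $\lambda=\log N$, and project the set of their outcomes to the atoms. Rounding down preserves the cardinality constraints. It also preserves the inequalities $x_j(\mathcal V)\le x_j(\mathcal U)$, which imply the FDs. The output loses at most one bit per string. ∎

## 6 Conclusion

We have determined how many projected variables acyclic constraints can tolerate. With at most one in each body, the polymatroid bound is tight and computable in polynomial time. With two in total, and a single FD that has both in its body, acyclic FDs reproduce the size bounds of arbitrary degree constraints up to a known shift of the exponent, and tightness is undecidable.

Our reduction preserves the difference of the two exponents but not their ratio, and it uses atoms of unbounded arity. We leave open whether tightness is decidable when both the arity and the number of projected variables are bounded.
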